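\documentclass{llncs}

\begin{document}

\title{An asymptotically tight memory-rate trade-off for one-pass encoding into de Bruijn sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

It is easy to avoid repeating ourselves if we remember everything we have said, and also if we read from a script. It is harder when we have something of our own to say and little room to keep track of it. Consider writing a de Bruijn sequence of order $k$ over an alphabet of constant size $\sigma \geq 2$, that is, a string in which each of the $n = \sigma^k$ possible $k$-tuples occurs once. We can write certain fixed ones using $O(\log n)$ bits of memory~\cite{FM78,DHSWW18,GS26}, or a random one using memory at least linear in $n$~\cite{LP24,SG25}. In between are algorithms such as Etzion and Lempel's~\cite{EL84} and Jansen, Franx and Boekee's~\cite{JFB91}, which choose a sequence according to a stored key. With $m$ bits of memory they can reach at most $2^m$ sequences, a tiny share of the total counted by de Bruijn~\cite{deB46} and by van Aardenne-Ehrenfest and de Bruijn~\cite{AB51}:
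\begin{theorem} \label{thm:count}
The number of $\sigma$-ary de Bruijn sequences of order $k$, as linear strings of length $n + k - 1$, is $N = (\sigma!)^{n/\sigma}$.
\end{theorem}

Gagie~\cite{Gag07} used this count to prove a trade-off between memory and redundancy for one-pass compression: a random de Bruijn sequence carries $\Omega(n)$ bits, which a compressor with too little memory must pay for whenever the sequence recurs. In this note we ask how much memory it takes to put those bits there. If an encoder reads a message once and writes a de Bruijn sequence from left to right, how long can the message be? We show that for $\log n \leq m \leq n$, with $O(m)$ bits of memory, the answer is asymptotically a $\log m / \log n$ fraction of $\log N$. Thus $n^c$ bits of memory reach $N^{c + o(1)}$ sequences, and even $O(\log n)$ bits reach $2^{\Theta(n \log\log n / \log n)}$. We then find the trade-off when the tuples are longer by a constant factor and need only be distinct.

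We know of no earlier bounds for these problems. The closest work is Menuhin and Naor's~\cite{MN25} on dealing $n$ cards unpredictably with $m$ bits of memory. Their starting point is to split the deck into piles of $m$ cards and shuffle each pile, and they bound any dealer's entropy by an encoding argument. Our cards are $k$-tuples and consecutive ones must overlap, so most piles cannot be dealt at all. We need piles that can each be dealt in as many ways as possible, that cover almost all the tuples, and that can be joined without remembering which ones we have used. We join them by adapting the necklace concatenation of Dragon et al.~\cite{DHSWW18}, and deal them using the last-exit rule behind Theorem~\ref{thm:count}~\cite{AB51}:
\begin{theorem} \label{thm:exit}
In a finite directed graph with in-degree equal to out-degree at each vertex, choose a root and order each vertex's outgoing edges. Suppose following last edges leads from every vertex to the root. Then the walk that starts at the root and always takes the first unused edge traverses every edge and ends at the root.
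\end{theorem}

Our alphabet is $\{0, \ldots, \sigma - 1\}$ and logarithms are binary unless marked. An encoder knows $n$ and $k$, reads a $B$-bit message once, and cannot read its own output. Its memory includes its position in the message. It \emph{succeeds} if it writes a valid string from which the decoder recovers the message. Our algorithms are deterministic and run on a RAM with $\Theta(\log n)$-bit words. Our lower bounds allow unlimited time, non-uniformity, coin flips and an unrestricted decoder. Probabilities are over the coins and a uniformly random message; any randomness shared with the decoder can be fixed by averaging.

The lower bounds use two facts about such encoders. First, suppose we cut the output at fixed places and let $C$ list, for each cut, the encoder's memory and the last $k - 1$ characters written. Since unread bits are independent of the past, the pieces between the cuts are independent given $C$. This is a probabilistic form of Gagie's substitution argument. Second, suppose the encoder succeeds with probability at least $1/2$ and writes a valid string outside some set $\mathcal{S}$ with probability at most $1/4$. Since each string decodes to one message, $B \leq \log |\mathcal{S}| + 2$.

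We also use empirical entropy. If $n_{va}$ counts the occurrences in $s$ of the $j$-tuple $v$ followed by the character $a$, and $n_v = \sum_a n_{va}$, then $|s| H_j(s) = \sum_{v,a} n_{va} \log (n_v / n_{va})$. Increasing a count cannot decrease this sum. We can now prove our first trade-off:
\begin{theorem} \label{thm:main}
Let $\sigma \geq 2$ be constant, $n = \sigma^k$ and $\log n \leq m \leq n$. Using $O(n)$ time, $O(m)$ bits of memory and one pass we can always encode
\[ (1 - o(1)) \, \frac{\log m}{\log n} \, \log N \]
bits as a de Bruijn sequence of order $k$, and decode them within the same bounds. Conversely, any one-pass encoder that uses $O(m)$ bits of memory and succeeds with probability at least $1/2$ has $B \leq (1 + o(1)) (\log m / \log n) \log N$. If it always writes a de Bruijn sequence, then the same bound holds for the logarithm of the number of its possible outputs.
\end{theorem}

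\begin{proof}
We begin with the algorithm, assuming $k$ is large. Let $r = \lfloor (\log_\sigma k)/2 \rfloor$ and $h = \lfloor \sqrt{r} \rfloor$, and let $w$ be the largest integer with $w \sigma^w \leq m$ and $w \leq (1 - 2/h) k$. Then $w = (1 - o(1)) \log_\sigma m$, which tends to infinity.

For a $k$-tuple $x$, let $I(x)$ be the bit vector marking where $0^r$ starts in $x$, read cyclically. From each class of rotations we choose a \emph{representative}: we take the rotations with the most trailing zeros, then those with the least $I(x)$, and then the lexicographically least. Write a representative $x \neq 0^k$ as $u a 0^\rho$ with $a \neq 0$, and call $u 0^{\rho + 1}$ its \emph{parent}. Notice $x$ starts with a non-zero character and has no run of more than $\rho$ zeros. Hence the parent is either $0^k$ or ends with its unique longest run of zeros, and is also a representative.

Divide the positions $1, \ldots, k$ from the left into \emph{guards} of length $h$ alternating with \emph{cells} of length $r - 2h$, starting with a guard. A cell is \emph{open} in a tuple $x = u a 0^\rho$, where $a \neq 0$, if both adjacent guards lie within $ua$ and each contains a non-zero character. We call $x$ \emph{good} if
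\begin{enumerate}
\item[(i)] at least $w$ positions lie in open cells, and
\item[(ii)] for each integer $p$ with $k/4 < p \leq k/2$, there are two $r$-tuples within $ua$, starting $p$ positions apart, exactly one of which is $0^r$.
\end{enumerate}
The first $w$ positions in open cells are then \emph{free}, and the $\sigma^w$ tuples that agree with $x$ elsewhere are its \emph{variants}.

No copy of $0^r$ can meet an open cell, whatever the cell contains. Therefore all the variants have the same guards, last non-zero position and vector $I(x)$, so they are good and have the same free positions. By (ii), $I(x)$ is non-zero. Its $k$ rotations are distinct, since any proper divisor of $k$ has a multiple in $(k/4, k/2]$. It follows that $I(x)$ alone determines which rotation is the representative. So if $x$ is a good representative then so are all its variants, and together they have $k \sigma^w$ distinct rotations. We call them a \emph{family}, and call the one with zeros in all free positions its \emph{base}.

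Almost all representatives are good. To see this, choose a $k$-tuple uniformly at random. With probability $1 - o(1/k)$ it has fewer than $\sqrt{k}$ trailing zeros and, by a Chernoff bound, at most a $2 \sigma^{-h}$ fraction of its guards are all zeros. Each such guard closes at most two cells, so the open cells then contain at least
\[ \left( 1 - \frac{1}{h - 1} - 4 \sigma^{-h} - O(k^{-1/2}) \right) k \geq w \]
positions. For each $p$ in (ii), the first $3k/4$ positions contain $\lfloor k/(4r) \rfloor$ pairs of $r$-tuples at distance $p$, all disjoint. Each pair independently contains exactly one $0^r$ with probability at least $\sigma^{-r} \geq k^{-1/2}$, so some pair does for every $p$, except with probability $o(1/k)$. Thus only $o(n/k)$ tuples are not good. As there are at least $n/k$ representatives, there are at least $(1 - o(1)) n / (k \sigma^w)$ families.

We store the message in the order in which we visit each family's rotations. Suppose we put a base $x$ in a register and sweep over it repeatedly, overwriting and outputting one position at a time, so that it always holds a variant. This is a walk in the following graph. A vertex is a position $i$ together with a variant whose $i$th character is erased. For each variant $z$ and position $i$, an edge $(i, z)$ leads from $z$ with position $i$ erased to $z$ with the cyclically next position erased. This edge corresponds to the rotation of $z$ ending at position $i$. A vertex has in-degree and out-degree $\sigma$ if its position is free, and 1 otherwise. The root is $x$ with position 1 erased.

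Call a vertex at a free position \emph{forced} if all the earlier free positions hold zeros. At forced vertices we order the outgoing edges by the character written, as $\sigma - 1, \ldots, 0$. At the other vertices at free positions, the message chooses any of the $\sigma!$ orders. If we follow last edges from any vertex then we reach position 1 and, in the next sweep, write zeros in all the free positions and reach the root. By Theorem~\ref{thm:exit}, therefore, the walk uses every edge. It outputs each variant once, finishing with $x$. Let $T(x)$ be this output with the final $x$ moved to the front. Read cyclically, $T(x)$ contains each of the family's rotations once, and it reveals all the orders.

Of the $w \sigma^{w - 1}$ vertices at free positions, $\sum_{j = 1}^w \sigma^{w - j} < 2 \sigma^{w - 1}$ are forced. Converting $\lfloor w \log \sigma! \rfloor$ message bits at a time into $w$ orders, we store $(1 - o(1)) w \sigma^{w - 1} \log \sigma!$ bits per family. This makes $(1 - o(1)) (w/k) \log N$ bits in all, as required.

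It remains to join the pieces. We \emph{keep} the bases and the representatives that are not good, and for each of the latter we let $T(x)$ be the shortest string of which $x$ is a power. Every $k$-tuple then occurs cyclically in exactly one $T(x)$, and only once. The parent of a kept representative $x$ is kept: if the parent is good then so is $x$, with the same free positions holding the same characters, and so both are bases. Our encoding is $0^{k - 1}$ followed by the strings $T(x)$, for all kept $x$ in decreasing lexicographic order.

To see that this is a de Bruijn sequence, build the concatenation $S$ of the strings $T(x)$ from right to left, starting with $T(0^k) = 0$. We claim that the $k$-tuples in $0^{k - 1} S$ are always exactly the cyclic $k$-tuples of the strings added so far, and that after the first step $S$ begins with the latest representative. Suppose we now add $x = u a 0^\rho$. The previous representative lies between $x$'s parent and $x$, so it begins with $u$, and hence so does $S$. (If that representative is $0^k$ then $u$ is empty.) The string $T(x)$ ends with $a 0^\rho$ and its infinite repetition begins with $x$. Therefore $T(x) u$ begins with $x$, and the $k$-tuples in $0^\rho T(x) u$ are exactly the cyclic $k$-tuples of $T(x)$. Passing from $0^{k - 1} S$ to $0^{k - 1} T(x) S$ replaces the $(k - 1)$-tuple $0^\rho u$ by $0^\rho T(x) u$, which begins and ends with that same $(k - 1)$-tuple. This adds the required $k$-tuples and changes no others, proving the claim.

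We list the representatives in decreasing order by a post-order traversal of the tree of parents, visiting larger children first. This needs no stack, since a child determines its parent. A child is obtained by changing a trailing zero to a non-zero character. If changing the $j$th zero of the trailing run gives a representative and $j > 1$, then so does making the same change to the $(j - 1)$st, because the final run becomes the unique longest. We can thus stop at the first $j$ that gives no child, and test only $O(n/k)$ tuples altogether. A tuple fits in $O(1)$ words, so testing whether it is a representative, or good, takes $O(k)$ time. A family takes $O(k \sigma^w)$ time and a table of $O(w \sigma^w) = O(m)$ bits for its orders and counters, which we then reuse. The decoder makes the same traversal and fills in the table as it reads each $T(x)$.

We turn to the converse. We may assume $m \leq n/k$, since otherwise $\log m / \log n = 1 - o(1)$ and Theorem~\ref{thm:count} suffices. Divide the output's $n$ overlapping $k$-tuples into $b = \lceil n/(mk) \rceil \leq 2n/(mk)$ blocks of at most $mk$ consecutive tuples. Let $s_i$ be the substring spanned by the $i$th block and $A_i$ its set of $k$-tuples. We cut after the first $k - 1$ characters of each $s_i$, so $C$ takes $2^{O(mb)} = 2^{O(n/k)}$ values and the sets $A_i$ are independent given $C$.

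Given $C$ and all the sets but $A_i$, at most one value of $A_i$ makes the output valid. Hence, with probability at least $3/4$, either the output is invalid or every $A_i$ takes a value whose probability given $C$ is at least $1/(4b)$. Let $\mathcal{S}$ contain the de Bruijn sequences that can arise in the latter way. If the output is always valid then $C$ determines every $A_i$, so $\mathcal{S}$ contains all possible outputs. In either case it suffices to bound $|\mathcal{S}|$.

The sequences in $\mathcal{S}$ arise from at most $2^{O(n/k)} (4b)^b = 2^{O(n/k)}$ choices of $C, A_1, \ldots, A_b$. Fix one, and let $d_{iv} \leq \sigma$ count the members of $A_i$ that begin with the $(k - 1)$-tuple $v$. The string $s_i$ is determined by the order in which it uses these members for each $v$, so there are at most $\prod_{i,v} d_{iv}!$ sequences for this choice.

Let $\gamma = \log \sigma! / (\sigma \log \sigma)$. We claim $\log d! \leq \gamma d \log d$ for $1 \leq d \leq \sigma$. Indeed, $d \ln d = \ln d! + \sum_{j = 2}^d f(j)$, where
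\[ f(j) = (j - 1) \ln \frac{j}{j - 1} = 1 - \sum_{l \geq 1} \frac{j^{-l}}{l (l + 1)} \,. \]
As a function of $\ln j$ the last expression is concave and vanishes at 0. So $f(j) / \ln j$ is non-increasing, and therefore so is $d \ln d / \ln d!$ for $d \geq 2$. Consequently, for any de Bruijn sequence consistent with our choice,
\[ \log \prod_{i,v} d_{iv}! \leq \gamma \sum_{i,v} d_{iv} \log d_{iv} = \gamma \sum_i |s_i| H_{k - 1}(s_i) \,. \]

To bound this sum, let $t = \lceil 3 \log_\sigma k \rceil$ and call a $k$-tuple \emph{varied} if its $k - t + 1$ substrings of length $t$ are distinct. Two given substrings of a random tuple agree with probability $\sigma^{-t}$, even if they overlap, so all but $n/k$ tuples are varied. Let $Y = Y_1 \cdots Y_k$ be the tuple at a uniformly random position of $s_i$, read cyclically, and let $\phi_i$ be the probability that it is varied. By stationarity, a uniformly chosen length-$t$ substring of $Y$ is distributed as $Y_1 \cdots Y_t$. Conditioning on $Y$ therefore gives $H(Y_1 \cdots Y_t) \geq \phi_i \log (k - t + 1)$. Also by stationarity, $H(Y_{j + 1} \mid Y_1 \cdots Y_j)$ is non-increasing in $j$, and for $j = k - 1$ it is at least $H_{k - 1}(s_i)$. By the chain rule,
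\[ \phi_i \log (k - t + 1) + (k - t) H_{k - 1}(s_i) \leq H(Y) \leq \log ((m + 1) k) \,. \]
We have $\sum_i |s_i| \leq n + bk \leq n + 2n/m$ and $\sum_i |s_i| \phi_i \geq n - n/k$. Since $m \geq k$, multiplying by $|s_i|$ and summing gives
\[ (k - t) \sum_i |s_i| H_{k - 1}(s_i) \leq n \log m + O(n) \,. \]
Thus $\log |\mathcal{S}| \leq (1 + o(1)) \gamma (n/k) \log m$, and $\gamma n / k = \log N / \log n$. \qed
\end{proof}

Now suppose we ask only for a \emph{$k$-repeat-free} string of length $n$, one in which no $k$-tuple occurs twice, where $k = \lceil \alpha \log_\sigma n \rceil$ and $\alpha > 1$. Elishco, Gabrys, Yaakobi and M\'edard~\cite{EGYM21} showed that this constraint costs only $o(n)$ bits, but their encoders work on the whole string. With little memory we can instead write markers and counters, as in positioning sequences (see, e.g.,~\cite{BK16}), or we can hope that the message has no repeats. We show that counters are asymptotically optimal for encoders that never fail, and that allowing failures gains nothing for $\alpha < 2$. For $\alpha > 2$, past the birthday bound, hoping is enough. The best rate with failures therefore jumps at $\alpha = 2$; we do not determine it at that point. Our argument for $\alpha < 2$ was suggested by the square-root protocol of Babai, Frankl and Simon~\cite{BFS86} for set disjointness under product distributions.
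\begin{theorem} \label{thm:repeat}
Let $\sigma \geq 2$, $\alpha > 1$ and $0 < c < 1$ be constants, $k = \lceil \alpha \log_\sigma n \rceil$ and $R = 1 - (1 - c)/\alpha$. Using $O(n)$ time, $O(n^c)$ bits of memory and one pass we can always encode $(R - o(1)) n \log \sigma$ bits as a $k$-repeat-free string of length $n$, and decode them within the same bounds. Conversely, any one-pass encoder that uses $O(n^c)$ bits of memory and always succeeds has $B \leq (R + o(1)) n \log \sigma$. If $\alpha < 2$ then this bound holds even for encoders that succeed with probability $1/2$. If $\alpha > 2$ then $O(\log n)$ bits of memory suffice to encode $(1 - o(1)) n \log \sigma$ bits with success probability $1 - o(1)$.
\end{theorem}

\begin{proof}
Again we begin with the algorithms. We write \emph{frames} of $k$ characters, truncating the last, and group them into \emph{epochs} of $M = \lceil n^c / k \rceil$ frames. Let $r = \lceil \sqrt{k} \rceil$ and choose a constant $w \geq 3$ with $(1 - 1/w)(\alpha - 1 + c) > c$. Each frame starts with $0^r$ and has 1s at positions $r + 1, 2r + 1, \ldots$ and $k$. Its other positions, the \emph{payload}, hold in order:
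\begin{itemize}
\item the parity of the epoch's number;
\item that number, in $\lceil (1 - c) \log_\sigma n \rceil + 1$ digits, most significant first;
\item $w$ cells of $g$ characters each, with $g$ as large as possible, then any padding;
\item the parity again.
\end{itemize}
Then $wg = (R - o(1)) k$. We view each cell as one of $G = \sigma^g$ symbols; by the choice of $w$, we have $G^{w - 1} \geq Mw$ for large $n$.

An epoch's first $w - 2$ cells are 0. We choose each later cell so that it completes a $(w - 1)$-tuple of cells new to the epoch, using 0 only when nothing else is available, as in Martin's greedy construction~\cite{Mar34}. This is a walk on the $(w - 2)$-tuples of cells in which last edges lead to the all-zero starting vertex. By Theorem~\ref{thm:exit} it cannot get stuck before it has used $G^{w - 1}$ edges.

On the $j$th departure from a vertex we store $\lfloor \log (G - j) \rfloor$ message bits if $j < G$, and none if $j = G$. These amounts are non-increasing, so their average over any initial segment is at least $(\log (G - 1)!)/G - 1 = \log G - O(1)$. Hence there is always room for $(R - o(1)) n \log \sigma$ bits, and we pad the message with zeros. We keep the epoch's tuples in a balanced search tree with subtree sizes, which takes $O(M \log n) = O(n^c)$ bits and $O(\log n)$ time for each of the $O(n/k)$ cells. The decoder keeps the same tree.

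Any $k$-tuple in the output contains just one cyclic copy of $0^r$, so it determines its own offset within a frame. Its two parity digits differ exactly when it contains payload from two epochs, say $e$ and $e + 1$. In that case it shows some leading digits of $e + 1$ and the remaining digits of $e$, which determine $e$ and so its position. Otherwise it shows its epoch's number and $w - 1$ consecutive cells of that epoch, which again determine its position. Thus the output is $k$-repeat-free.

For $\alpha > 2$ we simply convert the message to base $\sigma$ in chunks of at most $k$ characters, a chunk of length $j$ holding $\lfloor j \log \sigma \rfloor$ bits. Each chunk is uniform on at least half its possible values and two $k$-tuples meet at most four chunks, so they agree with probability at most $16 \sigma^{-k}$. We therefore fail with probability $O(n^{2 - \alpha})$.

We turn to the converse. Let $U = \sigma^k$, $\ell = \lceil n^c \rceil$, $b = \lfloor n/(k \ell) \rfloor$ and $q = b \ell$. Cut the output into $b$ blocks, the $i$th consisting of $\ell$ non-overlapping $k$-tuples $X_{i1}, \ldots, X_{i\ell}$, with $o(n)$ characters left over. Both $C$ and the leftover characters take $2^{o(n)}$ values, and $q \log (U/b) = (R + o(1)) n \log \sigma$. Let $D$ be the event that the $X_{ij}$ are all distinct. It suffices to find, for each value of $C$, a set of $(U/b)^q 2^{o(n)}$ arrays such that the probability that $D$ holds and $(X_{ij})$ is outside the set is at most $1/4$. From now on we condition on $C$, so the blocks are independent.

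Suppose the encoder always succeeds, and let $E_i$ contain the tuples that can occur in block $i$. By independence the $E_i$ are disjoint, so there are at most $\prod_i |E_i|^\ell \leq (U/b)^q$ possible arrays.

Now suppose $\alpha < 2$ and the encoder may fail. Let $p_{ij}$ be the distribution of $X_{ij}$ given the earlier tuples in its block. Define the random measures $\mu_i = \sum_j p_{ij}$ and, for a set $P$ of blocks, $\mu_P = \sum_{i \in P} \mu_i$. We will show that the $\mu_i$ usually have little overlap when $D$ holds. Fix $P$, let $f(x) = \min (1, \mu_P(x))$, and let
\[ V = \sum_{i \notin P} \sum_j f(X_{ij}) \,, \qquad Z_P = \sum_{i \notin P} \sum_x \mu_i(x) f(x) \,. \]
First condition on the blocks outside $P$, and let $A$ be the set of their tuples. If $D$ holds then $V \leq \mu_P(A)$, so
\[ \mathbf{1}_D \, e^V \leq \prod_{i \in P} \prod_j \mathbf{1}[X_{ij} \notin A] \, e^{p_{ij}(A)} \,. \]
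Given the preceding tuples, each factor has expectation $(1 - p) e^p \leq 1$, where $p = p_{ij}(A)$. Hence $\mathrm{E}[\mathbf{1}_D \, e^V] \leq 1$.

Next condition instead on the blocks in $P$, which fixes $f$. Since $e^{-y} \leq 1 - y/2$ on $[0, 1]$, for $i \notin P$ the expectation of $e^{-f(X_{ij})}$ given the preceding tuples is at most $\exp (- \sum_x p_{ij}(x) f(x) / 2)$. Hence $\mathrm{E}[e^{Z_P/2 - V}] \leq 1$. The Cauchy--Schwarz inequality now gives $\mathrm{E}[\mathbf{1}_D \, e^{Z_P/4}] \leq 1$, and so $\mathrm{E}[\mathbf{1}_D \, Z_P] \leq 4$.

Let $\nu(x) = \sum_i \mu_i(x) - \max_i \mu_i(x)$, and choose $P$ uniformly at random. For any fixed measures and any $i$ and $x$, with probability at least $1/4$ we have both $i \notin P$ and $\mu_P(x) \geq \nu(x)/2$. The average of $Z_P$ is therefore at least $Z/8$, where $Z = \sum_x \nu(x) \min (1, \nu(x))$, and so $\mathrm{E}[\mathbf{1}_D \, Z] \leq 32$. By Markov's inequality, the probability that $D$ holds and $Z > 256$ is at most $1/8$. When $Z \leq 256$, applying Cauchy--Schwarz to the terms with $\nu(x) \leq 1$ gives
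\[ \sum_x \nu(x) \leq 256 + 16 \sqrt{U} = o(q) \,. \]
This is the only step that uses $\alpha < 2$.

Fix an outcome with $Z \leq 256$, and let the pair $(J, W)$ equal $(i, x)$ with probability $\mu_i(x)/q$. Then $J$ is uniform on the blocks and can be guessed from $W$ with error probability $\sum_x \nu(x)/q = o(1)$. By Fano's inequality,
\[ H(W \mid J) = H(W) + H(J \mid W) - \log b \leq \log (U/b) + o(\log n) \,. \]
By concavity of entropy, $\sum_{i,j} H(p_{ij}) \leq q H(W \mid J) \leq q \log (U/b) + o(n)$.

Finally, the terms $\log (1/p_{ij}(X_{ij})) - H(p_{ij})$ are martingale differences. Each has variance $O(\log^2 U)$, because $\log (1/p_{ij}(X_{ij}))$ exceeds $\log U + y$ with probability at most $2^{-y}$. By Chebyshev's inequality their sum is $O(\sqrt{q} \log U) = o(n)$, except with probability $1/8$. Therefore, with probability at least $3/4$, either $D$ fails or the array that occurs has probability $\prod_{i,j} p_{ij}(X_{ij}) \geq (b/U)^q 2^{-o(n)}$. There are at most $(U/b)^q 2^{o(n)}$ such arrays. \qed
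\end{proof}

\end{document}
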